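\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\K{{\mathbb K}}
\def\RP{{\mathbb{RP}}}
\def\lam{\lambda}
\def\cS{{\mathcal S}}
\def\cH{{\mathcal H}}
\def\cC{{\mathcal C}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\cA{{\mathcal A}}
\def\bp{{\mathbf p}}
\def\bq{{\mathbf q}}
\def\Rat{\mathrm{Rat}}
\def\dg{\mathrm{diag}}

\title{Cauchy-Maslov classes of structured rational matrices and their linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cauchy-Maslov index separates the connected components of the space of strictly proper real symmetric rational matrices of a given size and McMillan degree. Das and Alam constructed symmetric strong linearizations that preserve it. A rational matrix that depends on parameters has further invariants, given by the cohomology classes of this space. We determine the mod~2 cohomology ring of the space for every size, degree and index. The ring is generated by the Stiefel-Whitney classes of the positive and negative parts of the state space. Its relations form the annihilator of an explicit polynomial algebra, and its Betti numbers are given by a product formula. We obtain the corresponding mod~2 result for complex symmetric rational matrices, and the Betti numbers over every field for Hermitian rational matrices. It follows that the real symmetric linearizations of Das and Alam retain all mod~2 cohomological invariants of the strictly proper part. Their Hermitian analogues, for polynomial parts of degree at least two, retain exactly the polynomials in the Chern classes of the two parts of the state space, and lose invariants whenever the state space is indefinite.
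\end{abstract}

\section{Introduction}
Real symmetric and Hermitian rational matrices describe damped structures and electrical networks. Such a matrix has a minimal realization
$$G(\lam)=P(\lam)+B^*(\lam E-A)^{-1}B,$$
where $P(\lam)$ is a matrix polynomial, $A=A^*$, and $E=E^*$ is nonsingular. If $E$ has $p$ positive and $q$ negative eigenvalues, then $p+q$ is the McMillan degree of the strictly proper part of $G(\lam)$ and $p-q$ is the Cauchy-Maslov index~\cite{BA}. Structure-preserving linearizations of rational matrices have been constructed in~\cite{BB,DA,DMQ,DQV}. Das and Alam~\cite{DA} asked in addition that a real symmetric linearization preserve the Cauchy-Maslov index, and proved that their Fiedler-like pencils do so.

The significance of the index is topological. Let $\cS_n(p,q)$ (resp., $\cH_n(p,q)$) be the space of strictly proper $n\times n$ real symmetric (resp., Hermitian) rational matrices of McMillan degree $p+q$ and index $p-q$. Brockett~\cite{Bro} for $n=1$, and Byrnes and Duncan~\cite{BD} in general, showed that $\cS_n(p,q)$ is connected. Thus the index is the only obstruction to deforming one real symmetric rational matrix into another at constant degree. A model with parameters, however, is a continuous map $f:Y\to\cS_n(p,q)$, which we call a {\em family}. Every cohomology class $c$ of $\cS_n(p,q)$ gives a deformation invariant $f^*c$ of the family, and the index accounts for degree zero only. We therefore ask what the remaining invariants are, and whether a structured linearization retains them.

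For $n=1$ the first question was settled by Segal~\cite{Se}, who reduced it to complex rational functions, and by Cohen, Cohen, Mann and Milgram~\cite{CCMM1,CCMM2}. Mann and Milgram~\cite{MM} computed the homology of the spaces of unstructured complex rational matrices. The definite case $pq=0$ concerns controllable pairs modulo a compact group. Cell decompositions of such spaces go back to Helmke~\cite{He} and Nguyen Huynh Phan~\cite{Ph}, and we claim no novelty for the Betti numbers in that case. Complex symmetric rational matrices are based rational curves in a Lagrangian Grassmannian. Their homology is known to agree with that of a double loop space in a range of degrees~\cite{BHMM}, and Bryan and Vakil~\cite{BV} recently gave a quiver description of them in connection with Bott periodicity. To our knowledge, the cohomology of $\cS_n(p,q)$ and $\cH_n(p,q)$ has not been determined for $n\ge2$ and $pq>0$.

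Our main result, Theorem~\ref{thm:main}, gives the ring $H^*(\cS_n(p,q);\F_2)$ in all degrees and for all $n,p,q$. The positive and negative parts of $E$ define vector bundles $V_+$ and $V_-$ of ranks $p$ and $q$. We call their Stiefel-Whitney classes the {\em Cauchy-Maslov classes}. We prove that these classes generate the ring, and we determine all relations among them. In particular,
\begin{equation}\label{eq:main}
\begin{split}
&\sum_{p,q,d\ge0}\dim H^d(\cS_n(p,q);\F_2)\,t^d\mu^p\nu^q\\
&\qquad=\prod_{i=0}^{n-1}\frac1{(1-t^i\mu)(1-t^i\nu)}\ \prod_{j=n+1}^{2n}\ \prod_{k\ge0}\frac1{1-t^{2^kj-1}(\mu\nu)^{2^k}}.
\end{split}
\end{equation}
Theorem~\ref{thm:herm} gives the Betti numbers of $\cH_n(p,q)$ over every field. Theorem~\ref{thm:lin} then answers the second question for the linearizations of~\cite{DA}. In the real symmetric case they retain every mod~2 class. In the Hermitian case they retain only the polynomials in the Chern classes of $V_+$ and $V_-$.

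The proofs use the inclusions
$$\{\mbox{diagonal matrices in }\cS_n(p,q)\}\ \subset\ \cS_n(p,q)\ \subset\ \cH_n(p,q).$$
We stratify the largest space and compare it with the smallest by Smith theory, which gives its Betti numbers. Smith theory then bounds the total Betti number of the middle space. Finally, we construct just enough independent families of real symmetric rational matrices to attain the bound.

Section~2 contains the background material. Section~3 treats Hermitian rational matrices, and Section~4 treats symmetric ones. Linearizations are considered in Section~5. Two technical lemmas are proved in the appendices.

\textbf{Notation.} A rational matrix is Hermitian if $G(\lam)^*=G(\bar\lam)$ and symmetric if $G(\lam)^T=G(\lam)$. It is real symmetric exactly when it is both. Throughout, $n\ge1$, $p,q\ge0$, $r:=p+q$ and $J:=\dg(I_p,-I_q)$. Given a field $\K$ and a space $M$, we set $\Pi(M):=\sum_d\dim H_d(M;\K)\,t^d$ and $b(M):=\sum_d\dim H_d(M;\K)$. Inequalities between power series are meant coefficientwise.

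\section{Basic results}

\subsection{Realizations and state bundles}
We topologize $\cS_n(p,q)$ and $\cH_n(p,q)$ by the first $2r$ coefficients of the expansion of $G(\lam)$ at infinity. The following facts are standard; see~\cite{BA,BD,Fu}. Every $G\in\cH_n(p,q)$ has a realization
\begin{equation}\label{eq:real}
G(\lam)=B^*(\lam J-A)^{-1}B,\qquad A=A^*\in\C^{r\times r},\quad B\in\C^{r\times n}.
\end{equation}
Such a realization is minimal if and only if $(AJ,B)$ is controllable or, equivalently, $(B^*J,AJ)$ is observable. Two minimal realizations of $G$ are related by $(A,B)\mapsto(TAT^*,TB)$ for a unique $T\in U(p,q)$. A nonsingular $r\times r$ principal submatrix of the block Hankel matrix of $G$ provides, locally, a realization that is continuous in $G$. Thus $\cH_n(p,q)$ is a smooth manifold, and the minimal realizations form a principal $U(p,q)$-bundle over it. The same holds for $\cS_n(p,q)$, with real matrices and the group $O(p,q)$.

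The associated vector bundle of rank $r$ carries a form of inertia $(p,q)$. It splits as $V_+\oplus V_-$ with $V_+$ positive definite and $V_-$ negative definite, and the summands are unique up to isomorphism. If a family has a continuous minimal realization $B_y^*(\lam E_y-A_y)^{-1}B_y$, then $V_+$ and $V_-$ pull back to the positive and negative spectral subspaces of $E_y$.

\begin{definition}
The bundles $V_+$ and $V_-$ are the state bundles. The Cauchy-Maslov classes are their Stiefel-Whitney classes on $\cS_n(p,q)$ and their Chern classes on $\cH_n(p,q)$.
\end{definition}

The Cauchy-Maslov index is the rank of $V_+$ minus the rank of $V_-$.

\subsection{Controllable pairs}\label{sec:pairs}
Let $\cC_n(p)$ be the complex manifold of similarity classes of controllable pairs $(A,B)\in\C^{p\times p}\times\C^{p\times n}$. The class of $(A,B)$ corresponds to the kernel $L$ of the surjection
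$$\C[\lam]^n\to\C^p,\qquad \sum\nolimits_j\lam^jv_j\mapsto\sum\nolimits_jA^jBv_j,$$
which is a submodule of codimension $p$. We recall the Hermite cell decomposition~\cite{He}.

Let $b_1,\ldots,b_n$ be the columns of $B$, and let $\bp=(p_1,\ldots,p_n)$ be a tuple of nonnegative integers with sum $p$. The pairs for which the vectors $A^jb_i$, $0\le j<p_i$, form a basis constitute a chart of $\cC_n(p)$. The $np$ coordinates of the chart are the coefficients of $A^{p_1}b_1,\ldots,A^{p_n}b_n$ in this basis. These $n$ expansions are the columns of a matrix
\begin{equation}\label{eq:D}
D(\lam)=\dg(\lam^{p_1},\ldots,\lam^{p_n})-[d_{ik}(\lam)],\qquad\deg d_{ik}<p_i.
\end{equation}
The columns of $D$ lie in $L$ and generate a submodule of codimension at most $p$, so $L=D\,\C[\lam]^n$. In particular, $L$ locally has a basis of bounded degree that is continuous in $(A,B)$.

The {\em cell} $\cC_\bp$ is the linear subspace of the chart on which $D$ is upper triangular. Its complex codimension is
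$$c(\bp):=\sum\nolimits_{i=1}^n(i-1)p_i.$$
A pair lies in $\cC_\bp$ if and only if, for every $i$, the $A$-invariant subspace generated by $b_1,\ldots,b_i$ has dimension $p_1+\cdots+p_i$. Hence the $\binom{n+p-1}p$ cells partition $\cC_n(p)$. These dimensions are lower semicontinuous. Therefore each point has a neighbourhood that meets only its own cell and cells of smaller codimension.

\subsection{Results from topology}
Suppose that a complex manifold $M$ is partitioned into complex submanifolds $M_1,\ldots,M_N$ of complex codimensions $c_1,\ldots,c_N$, and that each $M_1\cup\cdots\cup M_k$ is open. The Thom-Gysin sequences give
\begin{equation}\label{eq:gysin}
\Pi(M)\le\sum\nolimits_kt^{2c_k}\,\Pi(M_k).
\end{equation}

\begin{theorem}[\cite{Bre}, Chapter III]\label{thm:smith}
Let $\Gamma$ act smoothly on a manifold $M$ with $b(M)<\infty$, and let $M^\Gamma$ be the fixed set. Then $b(M^\Gamma)\le b(M)$ in each of the following cases.
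\begin{itemize}
\item[(a)] $\K$ has characteristic $\ell>0$ and $\Gamma$ is a finite $\ell$-group.
\item[(b)] $\K$ has characteristic $0$ and $\Gamma$ is a torus acting with finitely many isotropy groups.
\end{itemize}
\end{theorem}

For $s\ge1$, let $\Rat_k(s)$ be the space of tuples $(f,h_1,\ldots,h_s)$ of complex polynomials without a common zero, where $f$ is monic of degree $k$ and $\deg h_i<k$. This is the space of based rational maps $\mathbb{CP}^1\to\mathbb{CP}^s$ of degree $k$. Define $\Phi_\K(t,u)=\sum_{j\ge0}\phi_j(t)u^j$ by
\begin{equation}\label{eq:Phi}
\Phi_\K(t,u):=\begin{cases}
1+tu&\mbox{if char}\,\K=0,\\[.3em]
\displaystyle\prod_{k\ge0}\frac1{1-t^{2^{k+1}-1}u^{2^k}}&\mbox{if char}\,\K=2,\\[1.2em]
\displaystyle(1+tu)\prod_{k\ge1}\frac{1+t^{2\ell^k-1}u^{\ell^k}}{1-t^{2\ell^k-2}u^{\ell^k}}&\mbox{if char}\,\K=\ell>2.
\end{cases}
\end{equation}
This is the Poincar\'e series of $\Omega^2S^3$, graded by weight~\cite{CLM}. The stable splitting of $\Rat_k(s)$ has the following numerical form.

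\begin{theorem}[\cite{CCMM1,CCMM2}]\label{thm:ccmm}
We have $\Pi(\Rat_k(s))=\sum_{j=0}^kt^{(2s-2)j}\phi_j(t)$.
\end{theorem}

We also need the mod~2 homology of the classifying spaces $BO(k)$. A real vector bundle $W$ of rank $k$ over a closed $d$-manifold $Y$ defines a class $[Y,W]\in H_d(BO(k);\F_2)$. With the product given by direct sum,
$$\bigoplus\nolimits_kH_*(BO(k);\F_2)=\F_2[u_0,u_1,\ldots],$$
where $u_i$ is the class of the tautological line bundle over $\RP^i$. Let $\widehat Y$ be the quotient of $S^1\times Y\times Y$ by the involution $(\omega,y,y')\mapsto(-\omega,y',y)$. The bundle with fibre $W_y\oplus W_{y'}$ descends, by exchange of the summands, to a bundle $\widehat W$ over $\widehat Y$.

\begin{lemma}[\cite{CLM,Pr}]\label{lem:Q}
We have $[\widehat Y,\widehat W]=Q[Y,W]$, where $Q$ is the additive operator on $\F_2[u_0,u_1,\ldots]$ determined by
\begin{equation}\label{eq:Q}
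Q(fg)=f^2\,Qg+g^2\,Qf,\qquad Qu_i=\sum\nolimits_{a=0}^iu_a\,u_{2i+1-a}.
\end{equation}
\end{lemma}

The operator $Q$ is the Dyer-Lashof operation $Q_1$. We verify the formula for $Qu_i$ in Appendix~\ref{app:Q}.

\section{Hermitian rational matrices}
The substitutions $G(\lam)\mapsto iG(\lam)$ and $G(\lam)\mapsto G(i\lam)$ reduce the skew-Hermitian, para-Hermitian and para-skew-Hermitian structures to the Hermitian one. Hence this section applies to all four.

\subsection{Coprime pairs}
The Hermitian condition is not holomorphic. Our first step is to replace $\cH_n(p,q)$ by a complex manifold.

\begin{definition}
Let $\cY_n(p,q)$ be the open subset of $\cC_n(p)\times\cC_n(q)$ consisting of those $\big((A_1,B_1),(A_2,B_2)\big)$ for which
$\Big(\dg(A_1,A_2),\left[\begin{smallmatrix}B_1\\B_2\end{smallmatrix}\right]\Big)$
is controllable.
\end{definition}

In terms of the modules $L_j=D_j\C[\lam]^n$, the condition says that $L_1+L_2=\C[\lam]^n$. Equivalently, $[D_1(\lam)\ \ D_2(\lam)]$ has full row rank for every $\lam\in\C$. In this case we call $D_1$ and $D_2$ {\em coprime}.

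For $n=1$ the next result is due to Segal~\cite{Se}. Our proof is a state-space form of the factorization of the Cayley transform of $G(\lam)$ as a quotient of two inner functions; see~\cite{AG}.

\begin{proposition}\label{prop:model}
There is a homotopy equivalence $\cH_n(p,q)\to\cY_n(p,q)$. These maps commute with the insertion of zero columns in $B$ and in $B_1,B_2$.
\end{proposition}

\begin{proof}
Let (\ref{eq:real}) be minimal and set $F:=(A-iBB^*)J$. The pair $(B^*J,F)$ is observable, and $JF-F^*J=-2iJBB^*J$. Hence $x(\tau):=e^{i\tau F}x$ satisfies
$$\frac d{d\tau}\,x(\tau)^*Jx(\tau)=2\|B^*Jx(\tau)\|^2 .$$
If $x$ were an eigenvector of $F$ for a real eigenvalue, the left side would vanish, contrary to observability. So $F$ has no real eigenvalue.

Let $N$ be the spectral subspace of $F$ for the upper half-plane. For $0\ne x\in N$, integration over $[0,\infty)$ and observability give $x^*Jx<0$. Similarly, the spectral subspace for the lower half-plane is positive definite. Thus $\dim N=q$.

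An element $T\in U(p,q)$ replaces $F$ by $TFT^{-1}$. So $N$ is a continuous equivariant function of the realization, with values in the space $U(p,q)/(U(p)\times U(q))$ of maximal negative definite subspaces. Consequently, $\cH_n(p,q)$ is homeomorphic to the set of minimal realizations with $N=0\oplus\C^q$, modulo $U(p)\times U(q)$.

The subspace $0\oplus\C^q$ is $F$-invariant if and only if
\begin{equation}\label{eq:normal}
A=\begin{bmatrix}H_1&iB_1B_2^*\\-iB_2B_1^*&-H_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad H_j=H_j^* .
\end{equation}
In that case the diagonal blocks of $F$ are $H_1-iB_1B_1^*$ and $H_2+iB_2B_2^*$. Their spectra lie in the closed lower and upper half-planes, respectively. Hence, for a minimal realization, (\ref{eq:normal}) is equivalent to $N=0\oplus\C^q$. Moreover, (\ref{eq:normal}) gives
$$AJ+iBB^*=\dg(A_1,A_2),\qquad A_j:=H_j+iB_jB_j^* .$$
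State feedback preserves controllability. So (\ref{eq:normal}) is minimal if and only if $(\dg(A_1,A_2),B)$ is controllable.

A controllable pair with $A_j-A_j^*=2iB_jB_j^*$ has its spectrum in the open upper half-plane. Conversely, for a controllable pair with such a spectrum, the equation $A_jX-XA_j^*=2iB_jB_j^*$ has a unique solution $X$, which is positive definite and continuous in the pair. The similarity $X^{-1/2}$ makes $X=I$, and this normalization is unique up to a unitary similarity. Therefore $\cH_n(p,q)$ is homeomorphic to the subset $\cY^+\subset\cY_n(p,q)$ on which $A_1$ and $A_2$ have their spectra in the open upper half-plane.

Let $\rho$ be one plus the spectral radius of $\dg(A_1,A_2)$. The homotopy $A_j\mapsto A_j+i\tau\rho I$, $0\le\tau\le1$, preserves both $\cY_n(p,q)$ and $\cY^+$, and it ends in $\cY^+$. So the inclusion of $\cY^+$ is a homotopy equivalence. Zero columns of $B$ do not affect $F$, which proves the last assertion.
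\end{proof}

\subsection{Betti numbers}
We stratify $\cY_n(p,q)$ by the sets
$$\cY_{\bp,\bq}:=\cY_n(p,q)\cap(\cC_\bp\times\cC_\bq)$$
and build each stratum one row at a time. This adapts to coprime pairs a method of Mann and Milgram~\cite{MM}. The following lemma is proved in Appendix~\ref{app:U}.

\begin{lemma}\label{lem:U}
On a neighbourhood of any point of $\cY_{\bp,\bq}$ there is a unimodular matrix $U(\lam)$, of bounded degree and continuous in $(D_1,D_2)$, such that $[D_1\ \ D_2]\,U=[I_n\ \ 0]$.
\end{lemma}

\begin{proposition}\label{prop:stratum}
Let $k_i:=\min(p_i,q_i)$. Over any field,
$$\Pi(\cY_{\bp,\bq})\le\prod\nolimits_{i=1}^n\Pi\big(\Rat_{k_i}(n-i+1)\big).$$
Further, $\cY_1(p,q)$ is homotopy equivalent to $\Rat_{\min(p,q)}(1)$.
\end{proposition}

\begin{proof}
We use induction on $n$. After a permutation of columns,
$$[D_1\ \ D_2]=\begin{bmatrix}f&g&c\\0&0&M\end{bmatrix},\qquad M=[D_1'\ \ D_2'].$$
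Here $f$ and $g$ are monic of degrees $p_1$ and $q_1$, the row $c$ has $2n-2$ entries, and $D_1',D_2'$ are the trailing blocks of size $n-1$. If $D_1,D_2$ are coprime, then so are $D_1',D_2'$. Thus $M$ lies in the stratum $\cY'$ given by $(p_2,\ldots,p_n)$ and $(q_2,\ldots,q_n)$. For $n=1$ we take $\cY'$ to be a point.

Let $\widetilde\cY$ be the space obtained from $\cY_{\bp,\bq}$ by dropping the degree bounds on $c$, where $\C[\lam]$ has the direct limit topology. Reduction of the entries of $c$ modulo $f$ or $g$ is a column operation, and division by a monic polynomial of fixed degree is continuous. Hence $\widetilde\cY$ is the product of $\cY_{\bp,\bq}$ and a vector space.

Locally on $\cY'$, choose $U$ as in Lemma~\ref{lem:U} with $MU=[I_{n-1}\ \ 0]$. Write $cU=[h'\ \ h]$, where $h'$ and $h$ have $n-1$ entries each. Then $[D_1\ \ D_2]$ has full row rank at $\lam$ if and only if $(f,g,h)$ does not vanish at $\lam$. So $\widetilde\cY\to\cY'$ is a fibre bundle with fibre
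$$\mathcal F:=\{(f,g,h',h):\ f,\ g\mbox{ and the entries of }h\mbox{ have no common zero}\}.$$
The transition functions multiply $[h'\ \ h]$ by unimodular matrices $W$ with $[I\ \ 0]W=[I\ \ 0]$. The path $W(\tau\lam)$, $0\le\tau\le1$, joins such a matrix to a constant one, and the constant ones form a connected group. Hence the monodromy on $H_*(\mathcal F;\K)$ is trivial. The Serre spectral sequence now gives $\Pi(\cY_{\bp,\bq})\le\Pi(\cY')\,\Pi(\mathcal F)$.

Suppose that $p_1\le q_1$; the other case is symmetric. Dividing $g$ and $h$ by $f$ shows that $\mathcal F$ is the product of $\Rat_{k_1}(n)$ and an affine space. Both assertions follow.
\end{proof}

We now show that no cancellation occurs, either within the strata or between them.

\begin{theorem}\label{thm:herm}
Let $\K$ be any field and let $\Phi_\K$ be as in (\ref{eq:Phi}). Then
\begin{equation}\label{eq:herm}
\sum_{p,q\ge0}\Pi(\cH_n(p,q))\,\mu^p\nu^q=\prod_{i=0}^{n-1}\frac{\Phi_\K(t,\,t^{2n+2i-2}\mu\nu)}{(1-t^{2i}\mu)(1-t^{2i}\nu)} .
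\end{equation}
\end{theorem}

\begin{proof}
Order the strata $\cY_{\bp,\bq}$ by their codimensions $c(\bp)+c(\bq)$. By Section~\ref{sec:pairs}, the inequality (\ref{eq:gysin}) applies. Together with Propositions~\ref{prop:model} and~\ref{prop:stratum} and Theorem~\ref{thm:ccmm}, it bounds the left side of (\ref{eq:herm}) by a product with one factor for each row. The factor for row $i+1$ is
$$\sum_{a,a'\ge0}t^{2i(a+a')}\mu^a\nu^{a'}\sum_{j\le\min(a,a')}t^{(2n-2i-2)j}\phi_j(t)=\frac{\Phi_\K(t,\,t^{2n+2i-2}\mu\nu)}{(1-t^{2i}\mu)(1-t^{2i}\nu)} .$$
This proves ``$\le$'' in (\ref{eq:herm}). For $n=1$ equality holds, by the last assertion of Proposition~\ref{prop:stratum}.

Let $\Gamma$ be the group of diagonal unitary $n\times n$ matrices if char$\,\K=0$, and its subgroup $(\mathbb Z/\ell)^n$ if char$\,\K=\ell$. It acts on $\cH_n(p,q)$ by $G\mapsto\gamma G\gamma^*$. The action is linear on the coefficients of $G$, so it has finitely many isotropy groups. Its fixed points are the diagonal matrices. The degrees of the diagonal entries are lower semicontinuous and have constant sum, so they are locally constant. Hence the fixed set is the disjoint union of the spaces $\prod_i\cH_1(p_i,q_i)$ over all $\bp$ and $\bq$. Theorem~\ref{thm:smith} and the case $n=1$ give
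$$\sum_{p,q\ge0}b(\cH_n(p,q))\,\mu^p\nu^q\ \ge\ \left(\frac{\Phi_\K(1,\mu\nu)}{(1-\mu)(1-\nu)}\right)^n .$$
The series on the right is the right side of (\ref{eq:herm}) at $t=1$. For each $(p,q)$, the difference of the two sides of (\ref{eq:herm}) is therefore a polynomial in $t$ with nonnegative coefficients that vanishes at $t=1$. So it is zero.
\end{proof}

\begin{example}\label{ex:herm}
Over $\mathbb Q$ the series (\ref{eq:herm}) is
$$\prod_{i=0}^{n-1}\frac{1+t^{2n+2i-1}\mu\nu}{(1-t^{2i}\mu)(1-t^{2i}\nu)} .$$
Over every field, $H^{2n-1}(\cH_n(p,q);\K)\ne0$ when $pq>0$.
\end{example}

\section{Symmetric rational matrices}
In this section all homology and cohomology groups have coefficients in $\F_2$. Let
$$\kappa:\cS_n(p,q)\to BO(p)\times BO(q)$$
be the map that classifies $(V_+,V_-)$. We have
$$\bigoplus\nolimits_{p,q}H_*(BO(p)\times BO(q))=\F_2[x_0,x_1,\ldots,y_0,y_1,\ldots],$$
where $x_i$ and $y_i$ are the copies of $u_i$ in the two factors. We give $x_i$ the {\em weight} $(1,0)$ and $y_i$ the weight $(0,1)$. Both have degree $i$.

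The ring $H^*(BO(p)\times BO(q))$ consists of the polynomials in $\alpha_1,\ldots,\alpha_p$, $\beta_1,\ldots,\beta_q$ that are symmetric in each of the two sets of variables. Under $\kappa^*$ the elementary symmetric functions become the Cauchy-Maslov classes. The pairing with homology is
\begin{equation}\label{eq:pairing}
\langle f,\ x_{i_1}\cdots x_{i_p}\,y_{j_1}\cdots y_{j_q}\rangle=\mbox{coefficient of }\alpha_1^{i_1}\cdots\alpha_p^{i_p}\beta_1^{j_1}\cdots\beta_q^{j_q}\mbox{ in }f.
\end{equation}
The diagonal maps $BO(k)\to BO(k)\times BO(k)$ induce the ring homomorphism $\Delta$ with $\Delta u_j=\sum_{a=0}^jx_ay_{j-a}$.

\begin{definition}\label{def:A}
With $Q$ as in (\ref{eq:Q}), set $z_{j,k}:=\Delta(Q^ku_j)$. Let $\cA_n$ be the algebra generated by
\begin{equation}\label{eq:gens}
x_i,\ y_i\quad(0\le i\le n-1),\qquad z_{j,k}\quad(n\le j\le2n-1,\ k\ge0),
\end{equation}
and let $\cA_n(p,q)$ be its part of weight $(p,q)$.
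\end{definition}

The element $z_{j,k}$ has weight $(2^k,2^k)$ and degree $d(j,k):=2^k(j+1)-1$.

\subsection{Independent families}

\begin{lemma}\label{lem:indep}
The elements (\ref{eq:gens}) are algebraically independent. So are the elements $u_i$ and $Q^ku_j$, with the same ranges of indices.
\end{lemma}

\begin{proof}
Let $d=d(j,k)\ge1$. We claim that
$$Q^ku_j=u_0^{2^k-1}u_d+(\mbox{a polynomial in }u_0,\ldots,u_{d-1}).$$
This is clear for $k=0$. By (\ref{eq:Q}), $Q$ maps a polynomial in $u_0,\ldots,u_{d-1}$ to a polynomial in $u_0,\ldots,u_{2d-1}$. It maps $u_0^{2^k-1}u_d$ to $u_0^{2^{k+1}-1}u_{2d+1}$ plus a polynomial in $u_0,\ldots,u_{2d}$. Since $d(j,k+1)=2d+1$, the claim follows by induction. Applying $\Delta$ gives
$$z_{j,k}=(x_0y_0)^{2^k-1}(x_dy_0+x_0y_d)+(\mbox{a polynomial in }x_l,\,y_l\mbox{ with }l<d).$$
The numbers $d(j,k)$ are at least $n$. They are distinct, because the ratio of two integers in $\{n+1,\ldots,2n\}$ is less than $2$. List the $z_{j,k}$ by increasing degree, after the $x_i$ and $y_i$. Then each $z_{j,k}$ involves a variable $x_d$ that occurs in no earlier element of the list. This proves the first assertion. The second follows in the same way from the claim.
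\end{proof}

Next we realize these elements by families of rational matrices. The $x_i$ and $y_i$ come from real poles. The $z_{j,k}$ come from nonreal poles that revolve around each other in nested pairs.

Let $\cZ_n(r)$ be the space of strictly proper $n\times n$ complex symmetric rational matrices of McMillan degree $r$. Its elements have minimal realizations $B^T(\lam I-A)^{-1}B$ with $A=A^T$, which are unique up to $O(r,\C)$. Since $O(r)$ is a maximal compact subgroup of $O(r,\C)$, this defines a real vector bundle $V$ of rank $r$ over $\cZ_n(r)$. If a family has local realizations whose transition matrices are real orthogonal, then these are transition matrices for the pullback of $V$.

\begin{proposition}\label{prop:cycles}
\begin{itemize}
\item[(a)] Every monomial in the elements $Q^ku_j$, $0\le j\le2n-1$, $k\ge0$, equals $[Y,F^*V]$ for a closed manifold $Y$ and a family $F:Y\to\cZ_n(r)$, for some $r$.
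\item[(b)] The image of $\kappa_*$ contains $\cA_n(p,q)$.
\end{itemize}
\end{proposition}

\begin{proof}
We use repeatedly that the direct sum of two minimal realizations with disjoint sets of poles is a minimal realization of the sum. Below, $R$ is a real number that is large compared with the poles of the compact families involved.

Given families $F$ and $F'$ over $Y$ and $Y'$, consider the family $F_y(\lam)+F'_{y'}(\lam-R)$ over $Y\times Y'$. Its bundles are the direct sums of those of $F$ and $F'$. This applies to complex symmetric and to real symmetric families. So it suffices to realize the generators.

(a) Let $S^j$ be the unit sphere of a real subspace of $\C^n$ of dimension $j+1\le2n$. The family $vv^T/\lam$, $v\in S^j$, descends to $\RP^j$. Its realizations $(A,B)=(0,v^T)$ have transition matrices $\pm1$, so it represents $u_j$.

Now let $F$ be a family over $Y$ whose local realizations have real orthogonal transition matrices, and let $W=F^*V$. The formula
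$$\widehat F_{(\omega,y,y')}(\lam):=F_y(\lam-R\omega)+F_{y'}(\lam+R\omega),\qquad\omega\in\C,\ |\omega|=1,$$
is invariant under $(\omega,y,y')\mapsto(-\omega,y',y)$. It defines a family over $\widehat Y$ of twice the McMillan degree. The transition matrices of the direct sum realizations are composed of those of $F$ and the exchange of the two summands. They are real orthogonal, and $\widehat F^*V=\widehat W$. By Lemma~\ref{lem:Q}, this family represents $Q[Y,W]$. Iteration gives $Q^ku_j$.

(b) For $v\in S^i\subset\R^n$, the families $vv^T/\lam$ and $-vv^T/\lam$ represent $x_i$ and $y_i$.

Let $F$ be the family constructed in (a) for $Q^ku_j=[Y,W]$. Locally write $F_y(\lam-iR)=B^T(\lam I-A)^{-1}B$, where $A$ has its spectrum in the upper half-plane. Set
$$G_y(\lam):=B^T(\lam I-A)^{-1}B+\bar B^T(\lam I-\bar A)^{-1}\bar B .$$
This is a real symmetric family over $Y$. Apply the congruence by $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right]$ to the direct sum realization. We obtain the real minimal realization with
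$$J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
A_\R=\begin{bmatrix}\mathrm{Re}\,A&\mathrm{Im}\,A\\\mathrm{Im}\,A&-\mathrm{Re}\,A\end{bmatrix},\qquad
B_\R=\sqrt2\begin{bmatrix}\mathrm{Re}\,B\\\mathrm{Im}\,B\end{bmatrix}.$$
A real orthogonal transition matrix $T$ of $F$ becomes $\dg(T,T)$. Hence $V_+$ and $V_-$ both pull back to $W$, and $G$ represents $\Delta[Y,W]=z_{j,k}$.
\end{proof}

\subsection{The cohomology ring}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $p,q\ge0$. Then the following hold.
\begin{itemize}
\item[(a)] The map $\kappa_*$ is an isomorphism of $H_*(\cS_n(p,q);\F_2)$ onto $\cA_n(p,q)$.
\item[(b)] The ring $H^*(\cS_n(p,q);\F_2)$ is generated by the Cauchy-Maslov classes $w_1(V_+),\ldots,w_p(V_+)$ and $w_1(V_-),\ldots,w_q(V_-)$. A polynomial in these classes vanishes if and only if it annihilates $\cA_n(p,q)$ under the pairing (\ref{eq:pairing}).
\item[(c)] The mod~2 Betti numbers of $\cS_n(p,q)$ are given by (\ref{eq:main}).
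\end{itemize}
\end{theorem}

\begin{proof}
The involution $G\mapsto G^T$ replaces the realization $(A,B)$ in (\ref{eq:real}) by $(\bar A,\bar B)$. So it preserves $\cH_n(p,q)$, and its fixed set is $\cS_n(p,q)$. Proposition~\ref{prop:cycles} and Theorem~\ref{thm:smith} give
\begin{equation}\label{eq:chain}
\dim\cA_n(p,q)\ \le\ \dim\mathrm{Im}\,\kappa_*\ \le\ b(\cS_n(p,q))\ \le\ b(\cH_n(p,q)).
\end{equation}
By Theorem~\ref{thm:herm} with $\K=\F_2$ and $t=1$, the last number is the coefficient of $\mu^p\nu^q$ in
$$\Big((1-\mu)(1-\nu)\prod\nolimits_{k\ge0}\big(1-(\mu\nu)^{2^k}\big)\Big)^{-n}.$$
By Lemma~\ref{lem:indep}, $\cA_n$ is a polynomial algebra with $n$ generators in each of the weights $(1,0)$, $(0,1)$ and $(2^k,2^k)$, $k\ge0$. Hence $\dim\cA_n(p,q)$ is the same coefficient, and equality holds throughout (\ref{eq:chain}). This proves (a).

Dualizing (a), we see that the ring homomorphism $\kappa^*$ is onto and that its kernel is the annihilator of $\cA_n(p,q)$. This is (b). Counting the monomials in (\ref{eq:gens}) by weight and degree gives (c).
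\end{proof}

Setting $t=0$ in (\ref{eq:main}) recovers the connectedness theorem of~\cite{Bro,BD}. For $n=1$, part (b) is a relative of the theorem of Fuks~\cite{Fuks} that Stiefel-Whitney classes generate the mod~2 cohomology of the braid groups.

\begin{example}
The space $\cA_n(1,1)$ has as a basis the $x_iy_l$ with $i,l<n$, together with the sums $\sum_{a=0}^jx_ay_{j-a}$ for $n\le j\le2n-1$. With $\alpha=w_1(V_+)$ and $\beta=w_1(V_-)$, we obtain
$$H^*(\cS_n(1,1);\F_2)=\F_2[\alpha,\beta]\big/\big(\alpha^n+\beta^n,\ \alpha^n(\alpha+\beta),\ \alpha^{2n}\big).$$
As a second example, (\ref{eq:main}) gives $\Pi(\cS_2(2,1))=1+2t+3t^2+3t^3+t^4$.
\end{example}

\begin{remark}
The higher classes constrain the poles of a family. Suppose that every member has only real poles of order one, each with a semidefinite residue. The sum of the terms with positive semidefinite residues is then a continuous family in $\cS_n(p,0)$ with the same bundle $V_+$. By Theorem~\ref{thm:main}, the class $\alpha_1^n+\cdots+\alpha_p^n$ vanishes on $\cS_n(p,0)$, and so it vanishes on the family. For $pq>0$ this class is nonzero on $\cS_n(p,q)$, since it pairs to $1$ with $x_0^{p-1}y_0^{q-1}z_{n,0}$. Any family on which it is nonzero contains a matrix with a nonreal pole, a pole of higher order, or an indefinite residue.
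\end{remark}

The same families account for the complex symmetric case.

\begin{theorem}\label{thm:complex}
The map classifying $V$ embeds $\bigoplus_rH_*(\cZ_n(r);\F_2)$ in $\F_2[u_0,u_1,\ldots]$ as the polynomial algebra on $u_0,\ldots,u_{n-1}$ and the $Q^ku_j$ with $n\le j\le2n-1$ and $k\ge0$. In particular, $w_1(V),\ldots,w_r(V)$ generate $H^*(\cZ_n(r);\F_2)$.
\end{theorem}

\begin{proof}
The space $\cZ_n(r)$ is the fixed set of transposition on the manifold $\mathcal R$ of all strictly proper complex $n\times n$ rational matrices of McMillan degree $r$. By~\cite{MM}, the homology of $\mathcal R$ is, up to shifts of degree, the direct sum of the homologies of the spaces $\prod_i\Rat_{r_i}(n)$ with $r_1+\cdots+r_n=r$. By Theorems~\ref{thm:smith} and~\ref{thm:ccmm}, $b(\cZ_n(r))$ is therefore at most the coefficient of $\mu^r$ in $\big((1-\mu)\prod_{k\ge0}(1-\mu^{2^k})\big)^{-n}$. By Lemma~\ref{lem:indep} and Proposition~\ref{prop:cycles}(a), the monomials in the stated generators give that many independent elements of the image of $H_*(\cZ_n(r))$.
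\end{proof}

\section{Recovery of invariants from linearizations}
Let $G(\lam)=P(\lam)+G_{sp}(\lam)$ be real symmetric or Hermitian, where $P(\lam)$ has degree $m\ge2$ and $G_{sp}(\lam)=B^*(\lam E-A)^{-1}B$ is a minimal realization. The symmetric pencils of \cite[Section~4.1]{DA}, and their Hermitian analogues, have the form
\begin{equation}\label{eq:pencil}
\mathbb L(\lam)=\left[\begin{array}{c|c}L(\lam)&e_a\otimes B^*\\\hline e_a^T\otimes B&A-\lam E\end{array}\right].
\end{equation}
Here $L(\lam)$ is a structured $mn\times mn$ pencil built from $P(\lam)$, and $e_a$ is a column of $I_m$ that does not depend on $G$. The symmetric pencils are shown in~\cite{DA} to be strong linearizations when $m$ is odd or the leading coefficient of $P(\lam)$ is nonsingular.

The transfer function of (\ref{eq:pencil}) is $L(\lam)+e_ae_a^T\otimes G_{sp}(\lam)$, whichever realization is used. Like the Cauchy-Maslov index, our invariants depend only on strictly proper parts. On these, linearization is the map
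$$\iota(G_{sp}):=e_ae_a^T\otimes G_{sp}$$
from $\cS_n(p,q)$ to $\cS_{mn}(p,q)$, or from $\cH_n(p,q)$ to $\cH_{mn}(p,q)$.

\begin{definition}
A cohomology class $c$ of $\cS_n(p,q)$ or $\cH_n(p,q)$ is recoverable from the linearization (\ref{eq:pencil}) if $c=\iota^*c'$ for some class $c'$.
\end{definition}

In that case the invariant $f^*c$ of every family $f$ equals the invariant $(\iota f)^*c'$ of the linearized family.

\begin{theorem}\label{thm:lin}
Let $m\ge2$.
\begin{itemize}
\item[(a)] Every class in $H^*(\cS_n(p,q);\F_2)$ is recoverable.
\item[(b)] Let $\K$ be any field. A class in $H^*(\cH_n(p,q);\K)$ is recoverable if and only if it is a polynomial in the Cauchy-Maslov classes. These classes form a subring of dimension $\binom{n+p-1}p\binom{n+q-1}q$, which is the whole ring if and only if $pq=0$.
\end{itemize}
\end{theorem}

\begin{proof}
On realizations, $\iota$ is given by $(A,B)\mapsto(A,e_a^T\otimes B)$. This map commutes with changes of state coordinates, so $\iota^*V_\pm\cong V_\pm$. Hence every polynomial in the Cauchy-Maslov classes is recoverable, and (a) follows from Theorem~\ref{thm:main}(b).

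For (b), let $\delta$ be the stated product of binomial coefficients. Consider the families
$$\sum_{s=1}^p\frac{v_sv_s^*}{\lam-s}-\sum_{s=p+1}^r\frac{v_sv_s^*}{\lam-s},\qquad v_s\in\C^{i_s+1}\subset\C^n,\quad\|v_s\|=1,$$
over $\prod_s\mathbb{CP}^{i_s}$, where $i_1\le\cdots\le i_p<n$ and $i_{p+1}\le\cdots\le i_r<n$. Up to sign, they represent $\delta$ distinct elements of the monomial basis of $H_*(BU(p)\times BU(q);\K)$. So the Cauchy-Maslov classes generate a subring of dimension at least $\delta$.

We next show that $\iota^*$ has rank at most $\delta$. By Proposition~\ref{prop:model}, we may regard $\iota$ as a map $\cY_n(p,q)\to\cY_{mn}(p,q)$. Choose $a'\ne a$. For $0\le\theta\le\pi/2$, let $\iota_\theta$ send $\big((A_1,B_1),(A_2,B_2)\big)$ to
$$\Big(\big(A_1,\ e_a^T\otimes B_1\big),\ \big(A_2,\ (\cos\theta\,e_a+\sin\theta\,e_{a'})^T\otimes B_2\big)\Big).$$
Then $\iota_0=\iota$. For $\theta>0$ the stacked input matrix has the same column space as $\dg(B_1,B_2)$. So the result lies in $\cY_{mn}(p,q)$ as soon as each of the two pairs is controllable. Thus $\iota$ is homotopic to $\iota_{\pi/2}$, which factors through $\cC_n(p)\times\cC_n(q)$. This manifold is a union of $\delta$ cells, so its total Betti number is at most $\delta$ by (\ref{eq:gysin}).

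It follows that the image of $\iota^*$ is the subring generated by the Cauchy-Maslov classes, and that it has dimension $\delta$. If $pq=0$, then $b(\cH_n(p,q))=\delta$ by Theorem~\ref{thm:herm}. If $pq>0$, then Example~\ref{ex:herm} gives a nonzero class of odd degree, which is not a polynomial in Chern classes.
\end{proof}

Part (a) has a geometric form. Two families in $\cS_n(p,q)$ over closed $d$-manifolds are {\em bordant} if together they form the boundary of a family in $\cS_n(p,q)$ over a compact $(d+1)$-manifold. No orientations are required.

\begin{corollary}
For two families in $\cS_n(p,q)$ over closed smooth $d$-manifolds, the following are equivalent.
\begin{itemize}
\item[(a)] They are bordant in $\cS_n(p,q)$.
\item[(b)] Their linearized families are bordant in $\cS_{mn}(p,q)$.
\item[(c)] Every monomial of degree $d$ in the Cauchy-Maslov classes and the Stiefel-Whitney classes of the parameter manifold takes the same value on both.
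\end{itemize}
\end{corollary}

\begin{proof}
Clearly (a) implies (b). Since $\iota^*V_\pm\cong V_\pm$, (b) implies (c). By \cite[Section~17]{CF}, the unoriented bordism class of a map $f:Y\to M$ is determined by the numbers $\langle w\cdot f^*c,[Y]\rangle$, where $w$ is a monomial in the Stiefel-Whitney classes of $Y$ and $c\in H^*(M;\F_2)$. So (c) implies (a) by Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:lin}(a) uses only that $\iota^*V_\pm\cong V_\pm$. It applies to any continuous real symmetric linearization with this property.

On the other hand, $\F_2$ cannot be replaced by $\mathbb Q$. The space $\cS_1(1,1)=\cH_1(1,1)$ is homotopy equivalent to $\Rat_1(1)$, and hence to a circle. The loop that represents $z_{1,0}$ is nonzero mod~2, so it generates $H_1(\cS_1(1,1);\mathbb Q)$. After linearization it extends from $\RP^1$ to $\RP^{2m-1}$, and so it becomes zero over $\mathbb Q$.
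\end{remark}

{\bf Conclusion.} The Cauchy-Maslov index is the difference of the ranks of two vector bundles, and the Stiefel-Whitney classes of these bundles generate all mod~2 cohomological invariants of real symmetric rational matrices. We have determined the relations among these classes and shown that the symmetric linearizations of~\cite{DA} retain all of them. For Hermitian rational matrices we have found the Betti numbers over every field and the exact subring that linearization retains. We have not determined the rational or odd-primary homology in the symmetric cases. Nor have we treated the skew-symmetric, Hamiltonian and skew-Hamiltonian structures.

\appendix

\section{The proof of Lemma~\ref{lem:Q}}\label{app:Q}
\begin{proof}
By definition, $[\widehat Y,\widehat W]$ is the value on $[Y,W]$ of the operation $Q_1$ of the $E_\infty$-space $\coprod_kBO(k)$. Additivity and the product rule in (\ref{eq:Q}) are standard properties of this operation~\cite{CLM}. It remains to compute $Qu_i$.

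Let $Y=\RP^i$ and let $W$ be the tautological line bundle. Let $\pi:S^1\times Y\times Y\to\widehat Y$ be the double covering, $\pi_!$ its transfer and $\theta\in H^1(\widehat Y;\F_2)$ its class. Let $\xi$ and $\eta$ be the first Stiefel-Whitney classes of the two copies of $W$. Since $\theta$ comes from the circle $S^1/\{\pm1\}$, we have $\theta^2=0$. Since $\pi^*\theta=0$, the class $\theta$ annihilates the image of $\pi_!$.

The Stiefel-Whitney classes of $\widehat W$ satisfy $w_1=\theta+\pi_!\xi$ and $\pi^*w_2=\xi\eta$. The first identity follows by taking the determinant of the holonomy along a loop. The power sums $s_N=\alpha_1^N+\alpha_2^N$ of $\widehat W$ satisfy $s_0=0$, $s_1=w_1$ and $s_N=w_1s_{N-1}+w_2s_{N-2}$. The projection formula and the identity $\pi^*\pi_!\xi=\xi+\eta$ give, by induction,
$$s_{2l}=\pi_!(\xi^{2l}),\qquad s_{2l+1}=\pi_!(\xi^{2l+1})+\theta w_2^l .$$
For $0\le a\le i$, the coefficient of $u_au_{2i+1-a}$ in $Qu_i$ is the value on $[\widehat Y]$ of
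$$w_2^a\,s_{2i+1-2a}=\pi_!(\xi^{2i+1-a}\eta^a)+\theta w_2^i .$$
The first term vanishes because $2i+1-a>i$. The class $\theta$ is Poincar\'e dual to a fibre $Y\times Y$ of $\widehat Y\to S^1/\{\pm1\}$. So the second term has the value $\langle\xi^i\eta^i,[Y\times Y]\rangle=1$.
\end{proof}

\section{The proof of Lemma~\ref{lem:U}}\label{app:U}
\begin{proof}
By (\ref{eq:D}), the vectors $\lam^je_i$ with $j<p_i$ form a basis of $\C[\lam]^n/D_1\C[\lam]^n$. By coprimeness, the module homomorphism
$$\psi:\C[\lam]^n\to\C[\lam]^n/D_1\C[\lam]^n,\qquad v\mapsto D_2v,$$
is onto. In the above basis, $\psi$ is given by a controllable pair that is continuous in $(D_1,D_2)$. By Section~\ref{sec:pairs}, its kernel locally has a continuous basis matrix $K_2$ of bounded degree. The restriction of $\psi$ to vectors of degree less than $p$ is also onto. So locally there is a continuous matrix polynomial $X_2$ of degree less than $p$ such that the columns of $I-D_2X_2$ lie in $D_1\C[\lam]^n$. Set
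$$X_1:=D_1^{-1}(I-D_2X_2),\qquad K_1:=-D_1^{-1}D_2K_2,\qquad U:=\begin{bmatrix}X_1&K_1\\X_2&K_2\end{bmatrix}.$$
The matrices $X_1$ and $K_1$ are polynomial. They are continuous and of bounded degree, because $\det D_1$ is monic of degree $p$. The first block column of $U$ is a right inverse of $[D_1\ \ D_2]$, and the second is a basis of its kernel. Hence $U$ is unimodular and $[D_1\ \ D_2]\,U=[I_n\ \ 0]$.
\end{proof}

\end{document}
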